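\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\operatorname{ri}}

\begin{document}
\title[The limit of the randomly perturbed heavy ball system]{Which minimizer does the perturbed heavy ball system select? The case of a random source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study the location of the limit of the solutions to
\[
\ddot x(t)+\frac{c}{(1+t)^{\alpha}}\dot x(t)+\nabla\Phi(x(t))=g(t),\qquad c>0,\quad 0\le\alpha<1,
\]
in a separable Hilbert space. The function $\Phi$ is convex, has a Lipschitz gradient, and on bounded sets grows at least like the power $p>2$ of the distance to $S=\arg\min\Phi$. On $[n,n+1[$ the source is a bounded nondegenerate martingale difference multiplied by a regularly varying amplitude $\sigma_n$, with $\sum n^{2\alpha}\sigma_n^2<\infty$. We give a series test on $(\sigma_n)$ under which, from any initial data, the limit lies almost surely in the interior of $S$ if this interior is not empty, and in the relative interior of $S$ in finite dimension. In the latter case, if the covariance of the noise is a H\"older function of the position, the limit has a density on $S$, even when the noise takes finitely many values. The test is also necessary for these conclusions to hold over this class of potentials.\medskip

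\noindent\textbf{keywords:} Heavy ball system, vanishing damping, random source, selection of minimizers, absolute continuity, strict complementarity.\medskip

\noindent{\small\textbf{AMS classification numbers:}} 34D05, 34F05, 34G20, 60G42, 90C25.

\section{Introduction and main results}

Let $\HH\neq\{0\}$ be a separable real Hilbert space. This paper is concerned with the equation
\begin{equation}\label{eq}
\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=g(t),\qquad t\ge0,
\end{equation}
where $\gamma(t)=c(1+t)^{-\alpha}$, $c>0$ and $\alpha\in[0,1[$. The function $\Phi:\HH\to\R$ is convex, its gradient is Lipschitz continuous, and $S=\arg\min\Phi$ is not empty. We normalize $\min\Phi=0$ and write $d_S$ for the distance to $S$. The initial data are arbitrary and deterministic.

Much is known about the existence of a limit. Weak convergence to a point of $S$ was obtained for $\alpha=0$ by Alvarez \cite{Al} and, with an integrable source, by Haraux and Jendoubi \cite{HJ}. The unforced equation with $0<\alpha<1$ was treated by Cabot and Frankel \cite{CF} and by May \cite{May}. Balti and May \cite{BM} proved weak convergence under the single condition
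\begin{equation}\label{opt}
\int_0^{+\infty}(1+t)^\alpha\|g(t)\|\,dt<\infty,
\end{equation}
and strong convergence if, in addition, $S$ has an interior point. For the damping $c/t$, see \cite{ACPR} when $c>3$, \cite{JR,BFN} when $c=3$, and the counterexamples of \cite{Mo} when $c<3$. Rates and strong convergence under growth conditions are studied in \cite{SDR,ADLR}, and almost sure convergence of inertial dynamics with random errors in \cite{SGD,MFAO}.

These results do not locate the limit inside $S$. One can prescribe it by adding a Tikhonov term \cite{ABCR}, but for \eqref{eq} itself even the simplest question remains: does the trajectory stop on the boundary of $S$, or does it get inside? In the setting of \cite[Theorem 1.3]{BM}, getting inside means that the minimization problem is solved exactly in finite time. The source models errors in the gradient, and we answer the question when these errors are random.

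Let $(\mathcal F_n)_{n\ge0}$ be a filtration. We write $\E_n$ and $\PP_n$ for conditioning on $\mathcal F_n$, and take
\begin{equation}\label{source}
g(t)=\sigma_n\xi_{n+1}\qquad\text{for } n\le t<n+1 .
\end{equation}
The following two assumptions are in force throughout.
\begin{enumerate}
\item[(A)] The amplitude $(\sigma_n)$ is deterministic, positive and regularly varying: for some $\beta$, $\sigma_{\lfloor\lambda n\rfloor}/\sigma_n\to\lambda^{-\beta}$ for all $\lambda>0$. Moreover $\sum n^{2\alpha}\sigma_n^2<\infty$.
\item[(N)] The vector $\xi_{n+1}$ is $\mathcal F_{n+1}$-measurable, $\|\xi_{n+1}\|\le1$, $\E_n\xi_{n+1}=0$, and
\[
\Sigma_n:=\E_n[\xi_{n+1}\otimes\xi_{n+1}]\ge Q
\]
for a fixed injective nonnegative self-adjoint operator $Q$.
\end{enumerate}
In $\R^N$, for instance, the $\xi_n$ may be independent and uniform on the $2N$ vectors $\pm e_i$. For $p>2$ we consider the growth condition
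\begin{equation}\tag{$G_p$}
\text{for each bounded set $B$ there is $\mu>0$ such that }\Phi\ge\mu\, d_S^{\,p}\text{ on }B,
\end{equation}
and the test
\begin{equation}\tag{$T_p$}
\sum_{n\ge1}\frac1n\exp\Big(-\frac{K}{n^{2\beta_p}\sigma_n^2}\Big)=+\infty\ \text{ for all }K>0,
\qquad \beta_p:=\alpha+\frac12+\frac{1+\alpha}{p-2}.
\end{equation}

The first theorem says that an inequality which is valid on $S$ and strict at some minimizer is strict at the limit.

\begin{theorem}\label{Th1}
Assume $(G_p)$ for some $p>2$. Then, almost surely, $x(t)$ converges strongly to a random point $x_\infty\in S$. Assume also $(T_p)$. Let $f:\HH\to\R$ be continuous and convex, with $f\le0$ on $S$ and $f(w)<0$ for some $w\in S$. Then
\[
f(x_\infty)<0\quad\text{almost surely.}
\]
In particular, the following hold almost surely.
\begin{enumerate}
\item[i)] If $\operatorname{int}S\ne\varnothing$, then $x_\infty\in\operatorname{int}S$, and $x(t)$ minimizes $\Phi$ for all large $t$.
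\item[ii)] If $S$ has finite dimension, then $x_\infty$ lies in the relative interior $\ri S$.
\end{enumerate}
\end{theorem}

In finite dimension, every negligible subset of $S$ is avoided. No density is required of the noise, so each $x(t)$ may take only finitely many values.

\begin{theorem}\label{Th2}
Let $\HH=\R^N$ and assume $(G_p)$ and $(T_p)$ for some $p>2$. Suppose that
\begin{equation}\label{cov}
\Sigma_n=\Sigma(x(n)),\qquad \|\Sigma(y)-\Sigma(y')\|\le C\|y-y'\|^\theta\quad(y,y'\in\R^N),
\end{equation}
for a deterministic matrix function $\Sigma$ and some $\theta\in\,]0,1]$. Then the law of $x_\infty$ is absolutely continuous with respect to the Lebesgue measure of the affine hull of $S$.
\end{theorem}

The test is exact for the class of potentials satisfying $(G_p)$.

\begin{theorem}\label{Th3}
Let $p>2$ and $\eps>0$, and suppose that $(T_p)$ fails. Then there are initial data and a convex function $\Phi$ with Lipschitz gradient, satisfying $(G_p)$ and with $S$ a half-space, such that $\PP(x_\infty\in\partial S)\ge1-\eps$ for every noise satisfying \textup{(N)}.
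\end{theorem}

For $\sigma_n\sim n^{-\beta}$, the test holds if and only if $\beta\le\beta_p$. For $\sigma_n\sim n^{-\beta_p}(\log\log n)^{-\kappa}$, it holds if and only if $\kappa<1/2$. If $p<4+2\alpha$, it allows powers $\beta>1+\alpha$, for which every realization of $g$ satisfies \eqref{opt}. Random initial data cannot replace the random source: for the potential of Theorem \ref{Th3} and $g=0$, an open set of initial data leads to $\partial S$.

Quadratic growth implies $(G_p)$ for all $p>2$, and then every power $\beta>\alpha+1/2$ is allowed. By Hoffman's error bound \cite{Ho}, this covers $\Phi(x)=\frac12\sum_i(\langle a_i,x\rangle-b_i)_+^2$ for any consistent finite system of linear inequalities in $\R^N$. When the system expresses primal--dual optimality for a linear program, $x_\infty$ is thus almost surely a strictly complementary solution, a property familiar from interior point methods \cite{GY}.

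In finite dimension, the growth condition can be dropped if the amplitude decays slowly enough.

\begin{theorem}\label{Th4}
Let $\Phi$ be any convex function on $\R^N$ with Lipschitz gradient and $S\neq\varnothing$. There is an amplitude satisfying \textup{(A)}, depending only on $\Phi$ and $\alpha$, for which $x(t)$ converges almost surely to a point of $\ri S$. Under \eqref{cov}, the limit has a density on $S$. For every semialgebraic $\Phi$ one can take $\sigma_n=(n+2)^{-\alpha-1/2}/\log(n+2)$.
\end{theorem}

Finally, the proofs apply to the projected stochastic subgradient method. Here $\Phi$ need not be differentiable.

\begin{theorem}\label{Th5}
Let $\Phi:\R^N\to\R$ be convex, let $\mathcal K$ be a nonempty compact convex set, and let $S=\arg\min_{\mathcal K}\Phi$. Suppose that $\Phi-\min_{\mathcal K}\Phi\ge\mu d_S^{\,p}$ on $\mathcal K$, with $\mu>0$ and $p>2$. Given $x_1\in\mathcal K$, let
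\[
x_{n+1}=\operatorname{proj}_{\mathcal K}\big(x_n-\eta_n(s_n-\xi_{n+1})\big),\qquad \eta_n=\eta_1n^{-b},\quad \frac12<b\le\frac p{2p-2},
\]
where $\eta_1>0$, $s_n\in\partial\Phi(x_n)$ is $\mathcal F_n$-measurable, and \textup{(N)} holds. Then $x_n$ converges almost surely to a point of $\ri S$. If \eqref{cov} holds with $x_n$ in place of $x(n)$, the limit has a density on $S$.
\end{theorem}

The closest results known to us are those of Pemantle, on the avoidance of unstable equilibria by stochastic approximations \cite{P1} and on one-sided equilibria of scalar urn processes \cite{P2}. Here the points to be avoided are minimizers, and they generally form a continuum with no smoothness. Our Lyapunov function is a variant of the one in \cite{BM}. It makes the trajectory a stochastic quasi-Fej\'er sequence (see \cite{CP}), and we evaluate it at a minimizer which moves towards $w$, after a change of measure of Girsanov type. Estimate \eqref{drift} is a relative form of the interior point argument of \cite{ACPR,BM}. Obtaining a density by freezing the coefficients near the final time is an idea of Fournier and Printems \cite{FP} and of Debussche and Romito \cite{DR}, which we combine with Lindeberg's method. We do not treat the case $\alpha=1$ or degenerate noise.

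\section{Proof of Theorem \ref{Th1}}

We denote by $\Pi$ the projection onto $S$, and by $C$ deterministic constants independent of $t,n,k,j$. The standard facts on martingales and on regular variation used below can be found in \cite{Wi} and \cite{BGT}.

As in \cite{BM}, put $\Gamma(t)=\int_0^t\gamma$ and $h(t)=e^{\Gamma(t)}\int_t^{+\infty}e^{-\Gamma(s)}ds$. Then $h'=\gamma h-1$. Since $\gamma'/\gamma^2\to0$, l'H\^opital's rule gives $\gamma h\to1$, so $h'\to0$. Define
\[
\eta_n=\sigma_n\int_n^{n+1}h(t)\,dt,\quad R_n^2=\sum_{k\ge n}\eta_k^2,\quad m=\frac{1+\alpha}{p-2},\quad \Delta_n=R_n+n^{-m}.
\]
The sequence $\eta_n\sim n^\alpha\sigma_n/c$ is square summable and regularly varying, of index $-b$ with $b\ge1/2$. By Karamata's theorem, $n\eta_n^2/R_n^2\to2b-1$, and $(R_n)$ is regularly varying of index $1/2-b$. Hence, for some $A_0>0$,
\begin{equation}\label{rv}
\eta_n^2\le\frac{CR_n^2}{n},\qquad \Delta_{n+1}^2\ge\Big(1-\frac{A_0}n\Big)\Delta_n^2 .
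\end{equation}
The test $(T_p)$ is equivalent to
\begin{equation}\label{test}
\sum_{n\ge1}\frac1n\exp\Big(-\frac K{n^{1+2m}\eta_n^2}\Big)=+\infty\quad\text{for all }K>0.
\end{equation}
Let $n_j$ be the first $n\ge1$ with $R_n\le2^{-j}$. As $R_{n+1}/R_n\to1$, we have $R_{n_j}\sim2^{-j}$.

\begin{lemma}\label{L1}
If \eqref{test} holds, then $R_n\ge n^{-m-o(1)}$ and $\sum_j\exp(-K\Delta_{n_j}^2/R_{n_j}^2)=+\infty$ for all $K>0$.
\end{lemma}

\begin{proof}
The series in \eqref{test} converges if $b>m+1/2$. So $b\le m+1/2$, which gives the first claim. If $b<m+1/2$, then $\Delta_n/R_n\to1$ and the second claim is clear. If $b=m+1/2$, then $n_{j+1}/n_j\to2^{1/m}$, and $n^{1+2m}\eta_n^2$ is comparable to $n_j^{2m}R_{n_j}^2$ uniformly for $n_j\le n<n_{j+1}$. Group the terms of \eqref{test} in these blocks and use $\Delta_n^2/R_n^2\le2+2/(n^{2m}R_n^2)$.
\end{proof}

For $z\in S$, set
\[
W=\tfrac12\|\dot x\|^2+\Phi(x),\quad v=x+h\dot x,\quad P=h^2\big(\|\dot x\|^2+4\Phi(x)\big),\quad \EE(t,z)=\|v(t)-z\|^2+P(t).
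\]
We write $x_n,v_n,P_n,\EE_n(z)$ for the values at $t=n$, and
\[
D_n^2=\min_{z\in S}\EE_n(z)=\EE_n(\Pi v_n).
\]
For each $n$, these variables are bounded and $\mathcal F_n$-measurable. Since $P_n\ge\|x_n-v_n\|^2$,
\begin{equation}\label{xz}
\|x_n-z\|^2\le2\EE_n(z).
\end{equation}

\begin{lemma}\label{L2}
There are positive constants $\bar n,\kappa_1,C_0$ and $\mathcal F_n$-measurable vectors $q_n$ such that, for all $n\ge\bar n$ and $z\in S$, we have $\|q_n\|^2\le Cn^{2\alpha}W(n)$ and
\begin{equation}\label{F0}
\EE_{n+1}(z)\le\EE_n(z)+2\eta_n\langle v_n+q_n-z,\xi_{n+1}\rangle-\kappa_1n^\alpha W(n)+C_0\eta_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq} gives $\dot v=h(g-\nabla\Phi(x))$ and
\[
\partial_t\EE=2\langle v+h\dot x-z,hg\rangle-2h\langle\nabla\Phi(x),x-z\rangle+8hh'\Phi(x)-2h\|\dot x\|^2 .
\]
By convexity, as soon as $h'\le1/8$,
\begin{equation}\label{dE}
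\partial_t\EE\le2\langle v+h\dot x-z,hg\rangle-hW.
\end{equation}
On $[n,n+1]$ we have $|\dot W|=|\langle g,\dot x\rangle-\gamma\|\dot x\|^2|\le C(W+\sigma_n^2)$, so
\begin{equation}\label{Wc}
C^{-1}(W(n)+\sigma_n^2)\le W(t)+\sigma_n^2\le C(W(n)+\sigma_n^2).
\end{equation}
Thus $\int_n^{n+1}hW\ge\kappa_1n^\alpha W(n)-C\eta_n^2$ for some $\kappa_1>0$.

Let $y$ solve \eqref{eq} on $[n,n+1]$ with $g=0$ and with the same data as $x$ at time $n$. Put
\[
q_n=\frac{\sigma_n}{\eta_n}\int_n^{n+1}h\,(y+2h\dot y-v_n)\,dt .
\]
This vector is $\mathcal F_n$-measurable. Gronwall's lemma gives $\|x-y\|+\|\dot x-\dot y\|\le C\sigma_n$, hence $\|(v+h\dot x)-(y+2h\dot y)\|\le C\eta_n$. Integrating \eqref{dE} now yields \eqref{F0}.

The energy of $y$ is at most $W(n)$, and $\|\nabla\Phi\|^2\le2L\Phi$ if $L$ is a Lipschitz constant of $\nabla\Phi$. The bound on $q_n$ follows, because $y+h\dot y-v_n=-\int_n^th\nabla\Phi(y)$.
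\end{proof}

In particular, for some $\kappa_0>0$, all $n\ge\bar n$ and all $z\in S$,
\begin{equation}\label{F}
\EE_{n+1}(z)\le\EE_n(z)+2\eta_n\langle v_n+q_n-z,\xi_{n+1}\rangle-\kappa_0n^{-\alpha}\|q_n\|^2+C_0\eta_n^2 .
\end{equation}
This holds pathwise, so $z$ may be random. If $z\in S$ is bounded and $\mathcal F_n$-measurable, then $(\EE_k(z)+C_0R_k^2)_{k\ge n}$ is a nonnegative supermartingale. Hence, for $k\ge n\ge\bar n$ and $a>0$,
\begin{equation}\label{sm}
\E_n\EE_k(z)\le\EE_n(z)+C_0R_n^2,\qquad \PP_n\Big(\sup_{k\ge n}\EE_k(z)>a\Big)\le\frac{\EE_n(z)+C_0R_n^2}a .
\end{equation}

We use $(G_p)$ only through the following consequence. For every bounded set $B$ and every $\eps>0$ there is $C$ such that
\begin{equation}\label{H}
d_S^2\le\eps n^{1+\alpha}\Phi+C\Delta_n^2\quad\text{on $B$, for all large $n$.}
\end{equation}
Indeed, either $\eps\mu n^{1+\alpha}d_S^{\,p-2}\ge1$, or $d_S\le Cn^{-m}$.

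\begin{lemma}\label{L3}
Under \eqref{H}, there are events $\Omega_M$ and constants $C_M$, $M\geq1$, such that
\begin{equation}\label{R}
\lim_{M\to\infty}\PP(\Omega_M)=1,\qquad \E[D_n^2\mathbf 1_{\Omega_M}]\le C_M\Delta_n^2\quad(n\ge\bar n).
\end{equation}
\end{lemma}

\begin{proof}
Fix $z_0\in S$. Let $\Omega_{M,n}$ be the event that $\EE_k(z_0)\le M$ for $\bar n\le k\le n$, and let $\Omega_M=\bigcap_n\Omega_{M,n}$. By \eqref{sm}, $\PP(\Omega_M)\to1$. On $\Omega_{M,n}$ the point $x_n$ lies in a fixed ball by \eqref{xz}, so that
\[
D_n^2\le2d_S(x_n)^2+Cn^{2\alpha}W(n)\le(2\eps+Cn^{\alpha-1})n^{1+\alpha}W(n)+C\Delta_n^2 .
\]
Since $\alpha<1$, taking $\eps$ small gives, for large $n$,
\[
\frac{A_0+1}nD_n^2\le\kappa_1n^\alpha W(n)+\frac{C\Delta_n^2}n\quad\text{on }\Omega_{M,n}.
\]
Apply \eqref{F0} with $z=\Pi v_n$. By \eqref{rv}, the numbers $u_n=\E[D_n^2\mathbf 1_{\Omega_{M,n}}]$ satisfy, for large $n$,
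\begin{equation}\label{rec}
u_{n+1}\le\Big(1-\frac{A_0+1}n\Big)u_n+\frac{C\Delta_n^2}n .
\end{equation}
The second inequality of \eqref{rv} gives $u_n\le C_M\Delta_n^2$ by induction, for $C_M\ge C$ large enough.
\end{proof}

We can now prove the theorem.

\medskip\noindent\emph{Step 1: convergence.} By \eqref{R}, $D_n\to0$ in probability. By \eqref{sm}, $\sup_{k\ge n}\EE_k(\Pi v_n)$ tends to $0$ in probability, hence almost surely along a subsequence. So, almost surely, $P_k\to0$, and $v_k$ and $x_k$ converge strongly to the same point $x_\infty\in S$. By \eqref{Wc}, $\dot x(t)\to0$, so $x(t)\to x_\infty$. For $z$ as in \eqref{sm}, Fatou's lemma gives
\begin{equation}\label{fat}
\E_n\|x_\infty-z\|^2\le\EE_n(z)+C_0R_n^2 .
\end{equation}

\medskip\noindent\emph{Step 2: localization.} From now on we assume \eqref{test} and normalize $f(w)=-1$. Fix $z_0\in S$. Since $f$ is locally Lipschitz, there are $\ell\ge1$ and $0<\eps\le1/(11\ell)$ such that $f$ is $\ell$-Lipschitz on the ball $B(z_0,2\eps)$. Countably many of the balls $B(z_0,\eps)$ cover $S$. It is therefore enough to show that
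\[
\mathcal B=\{\|x_\infty-z_0\|<\eps,\ f(x_\infty)=0\}
\]
has probability zero.

Put $e=w-z_0$ and $a_k=(\Sigma_k+\delta)^{-1}e$, where $\delta>0$. As $\Sigma_k\ge Q$,
\[
\|\Sigma_ka_k-e\|^2=\delta^2\|a_k\|^2\le\delta\langle(\Sigma_k+\delta)^{-1}e,e\rangle\le\delta\langle(Q+\delta)^{-1}e,e\rangle .
\]
The right side tends to $0$ with $\delta$, because $Q$ is injective. We fix a deterministic $\delta$ such that
\begin{equation}\label{ak}
\|\Sigma_ka_k-e\|\le\eps,\qquad\|\Sigma_ka_k\|\le\|e\|,\qquad\|a_k\|\le A:=\|e\|/\delta .
\end{equation}

\medskip\noindent\emph{Step 3: one attempt to move inside.} Fix $K>0$ with $\eps^2K^2\ge C_0+1$. In this step, $j$ exceeds a deterministic threshold depending on $K$. Write $n=n_j$, $n'=n_{j+1}$, $s=K\Delta_n\le1$, $z=\Pi v_n$, and
\[
G_j=\{\|z-z_0\|<\eps,\ D_n\le\eps s\}\in\mathcal F_n .
\]
For $n\le k<n'$, let $\lambda_k=s\eta_k/(R_n^2-R_{n'}^2)$ and $\tau_k=\lambda_k\eta_k$. Since $R_n^2-R_{n'}^2\ge R_n^2/2$, Lemma \ref{L1} and \eqref{rv} give
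\begin{equation}\label{lam}
\sum_k\tau_k=s,\qquad\sum_k\lambda_k^2\le\frac{2s^2}{R_n^2},\qquad\max_kk^\alpha\lambda_k^2\le Cn^{\alpha-1}\frac{s^2}{R_n^2}\le n^{\alpha-1+o(1)}\to0 .
\end{equation}
Hence all the factors of
\[
Z=\prod_{n\le k<n'}\big(1+\lambda_k\langle a_k,\xi_{k+1}\rangle\big)
\]
are positive. By (N), the measure $\widetilde\PP=Z\PP$ is a probability which agrees with $\PP$ on $\mathcal F_n$, and
\begin{equation}\label{tilt}
\widetilde\E_k\xi_{k+1}=\lambda_k\Sigma_ka_k,\qquad\E_nZ^2\le\prod_k(1+A^2\lambda_k^2)\le\exp(2A^2s^2/R_n^2).
\end{equation}

We let the reference minimizer follow this drift: put $z_n=z$ and $z_{k+1}=z_k+\tau_k(w-z)$. These points are $\mathcal F_n$-measurable and belong to $S$, and $z_{n'}=(1-s)z+sw$. We have
\[
\EE_k(z_{k+1})=\EE_k(z_k)-2\tau_k\langle v_k-z_k,w-z\rangle+\tau_k^2\|w-z\|^2
\]
and $2\tau_k\|e\|\|q_k\|-\kappa_0k^{-\alpha}\|q_k\|^2\le Ck^\alpha\tau_k^2$. So \eqref{F} at the point $z_{k+1}$, together with \eqref{ak} and \eqref{lam}, gives on $G_j$
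\begin{align*}
\widetilde\E_k\EE_{k+1}(z_{k+1})&\le\EE_k(z_k)+2\tau_k\langle v_k-z_k,\Sigma_ka_k-(w-z)\rangle+Ck^\alpha\tau_k^2+C_0\eta_k^2\\
&\le\EE_k(z_k)+4\eps\tau_k\sqrt{\EE_k(z_k)}+(C_0+1)\eta_k^2 .
\end{align*}
Let $Y=\max_{n\le k\le n'}(\widetilde\E_n\EE_k(z_k))^{1/2}$. Summing, we find $Y^2\le2\eps^2s^2+4\eps sY$ on $G_j$, hence $Y\le5\eps s$. By Markov's inequality, the event
\[
H_j=G_j\cap\{\EE_{n'}(z_{n'})\le50\eps^2s^2\}\in\mathcal F_{n'}
\]
satisfies $\widetilde\PP_n(H_j)\ge1/2$ on $G_j$. The Cauchy--Schwarz inequality and \eqref{tilt} give
\begin{equation}\label{pj}
\PP_{n_j}(H_j)\ge p_j\mathbf 1_{G_j},\qquad p_j:=\tfrac14\exp\big(-2A^2K^2\Delta_{n_j}^2/R_{n_j}^2\big).
\end{equation}

By convexity, $f(z_{n'})\le-s$. On $H_j$, the open ball $B(z_{n'},s/\ell)$ is contained in $B(z_0,2\eps)$, so $f<0$ on it. By \eqref{fat},
\begin{equation}\label{half}
\PP_{n_{j+1}}(\mathcal B)\le\PP_{n'}\big(\|x_\infty-z_{n'}\|\ge s/\ell\big)\le51\eps^2\ell^2<\tfrac12\quad\text{on }H_j.
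\end{equation}

\medskip\noindent\emph{Step 4: repeated attempts.} By L\'evy's zero--one law, $\PP_n(\mathcal B)\to1$ almost surely on $\mathcal B$. So \eqref{half} shows that only finitely many $H_j$ occur on $\mathcal B$. The conditional Borel--Cantelli lemma and \eqref{pj} then give
\[
T:=\sum_jp_j\mathbf 1_{G_j}<\infty\quad\text{almost surely on }\mathcal B .
\]
Suppose that $\PP(\mathcal B)>0$. Choose $M$ with $2a:=\PP(\mathcal B\cap\Omega_M)>0$. Take $K$ in Step 3 so large that $C_M/(\eps K)^2\le a/2$. For some constant $T_0$, the event $\mathcal B'=\mathcal B\cap\Omega_M\cap\{T\le T_0\}$ has probability at least $a$. On $\mathcal B$ we have $\|\Pi v_n-z_0\|<\eps$ for large $n$. So \eqref{R} and Markov's inequality give $\liminf_j\PP(\mathcal B'\cap G_j)\ge a/2$. As $\sum p_j=+\infty$ by Lemma \ref{L1}, we get $\E[T\mathbf 1_{\mathcal B'}]=+\infty$, a contradiction. Hence $f(x_\infty)<0$ almost surely.

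For i), take $w\in\operatorname{int}S$ and $f(x)=\mathfrak g(x-w)-1$, where $\mathfrak g$ is the gauge of $S-w$. For ii), take $w\in\ri S$ and $f(x)=\mathfrak g(\pi(x-w))-1$, where $\pi$ is the orthogonal projection onto $V=\operatorname{span}(S-S)$. In both cases $f$ is continuous and convex, $f\le0$ on $S$, and a point of $S$ satisfies $f<0$ exactly when it is interior, respectively relatively interior. \qed

\section{Proof of Theorem \ref{Th2}}

We keep the notation $V$ and $\pi$, and we may assume $V\ne\{0\}$. We have to show that $X=\pi x_\infty$ has a density on $V$.

Lemma \ref{L1} gives $\Delta_{n_j}\le2^{-j+o(j)}$. By \eqref{R} and the Borel--Cantelli lemma, almost surely $D_{n_j}\le2^{-3j/4}$ for large $j$. Fix a large integer $J$. For $j\ge J$, let $\mathcal A_j\in\mathcal F_{n_j}$ be the event that
\[
D_{n_i}\le2^{-3i/4}\quad\text{and}\quad\Pi v_{n_i}+\{u\in V:\|u\|\le1/J\}\subset S\qquad\text{for }J\le i\le j .
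\]
Since $\Pi v_n\to x_\infty\in\ri S$, the probability of $\mathcal A=\bigcap_j\mathcal A_j$ tends to $1$ as $J\to\infty$. It is thus enough to prove that the measure $\nu=\PP(\mathcal A\cap\{X\in\cdot\})$ is absolutely continuous. Constants may now depend on $J$. In Steps 1 and 2 we work on $\mathcal A_j$, with $n=n_j$ and $R=R_n$, so that $D_n\le CR^{3/4}$.

\medskip\noindent\emph{Step 1: the drift along $S$ is much smaller than the noise.} For $k\ge n$, set
\[
U_k=\pi\Big(v_n+\sum_{n\le i<k}\eta_i\xi_{i+1}\Big).
\]
This martingale converges almost surely to some $U_\infty$. By \eqref{F}, the function
\[
\Theta_k(z)=\EE_n(z)-\EE_k(z)+2\sum_{n\le i<k}\eta_i\langle v_i+q_i-z,\xi_{i+1}\rangle+C_0R^2
\]
is nonnegative on $S$. It is affine in $z$, with $\Theta_k(z+u)=\Theta_k(z)+2\langle\pi v_k-U_k,u\rangle$ for $u\in V$. Take $z=\Pi v_n$ and minimize over $\|u\|\le1/J$. This gives $2\|\pi v_k-U_k\|\le J\Theta_k(\Pi v_n)$. Since $\E_n\Theta_k(\Pi v_n)\le D_n^2+C_0R^2$, Fatou's lemma yields
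\begin{equation}\label{drift}
\E_n\|X-U_\infty\|\le CR^{3/2}.
\end{equation}

\medskip\noindent\emph{Step 2: comparison with a Gaussian law.} By \eqref{xz} and \eqref{sm}, $\E_n\|x_k-x_n\|^2\le CR^{3/2}$ for $k\ge n$. So \eqref{cov} gives
\begin{equation}\label{fr}
\E_n\|\Sigma_k-\Sigma_n\|\le CR^{3\theta/4}.
\end{equation}
Let $\rho>0$ and let $\psi:V\to\R$ be smooth, with $\|\nabla^i\psi\|_\infty\le C\rho^{-i}$ for $0\le i\le3$. Let $\mathcal N$ be the centered Gaussian law on $V$ with covariance $\pi\Sigma_n\pi$, which is $\mathcal F_n$-measurable. Put
\[
\psi_k(u)=\int\psi(u+R_ky)\,\mathcal N(dy).
\]
These functions satisfy the same bounds as $\psi$ and converge uniformly to $\psi$. Moreover $\psi_k(u)=\int\psi_{k+1}(u+\eta_ky)\,\mathcal N(dy)$. Expand this integral at $u=U_k$, and also $\psi_{k+1}(U_k+\eta_k\pi\xi_{k+1})$, to second order. The first order terms have mean zero, so
\[
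|\E_k\psi_{k+1}(U_{k+1})-\psi_k(U_k)|\le C\big(\rho^{-2}\eta_k^2\|\Sigma_k-\Sigma_n\|+\rho^{-3}\eta_k^3\big).
\]
By \eqref{rv}, $\eta_k\le CRn^{-1/2}$ for $k\ge n$, and by Lemma \ref{L1}, $n^{-1/2}\le CR^{1/(3m)}$. Summing over $k$ and using \eqref{drift} and \eqref{fr}, we obtain
\begin{equation}\label{lin}
|\E_n\psi(X)-\psi_n(U_n)|\le C\Big(\frac{R^{3/2}}\rho+\frac{R^{2+3\theta/4}}{\rho^2}+\frac{R^{3+1/(3m)}}{\rho^3}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: summation over the scales.} Let $\kappa=\min(\theta/4,1/(12m))$ and $\rho_j=2^{-(1+\kappa)j}$. Let $\varphi_j$ be the centered Gaussian density on $V$ with covariance $\rho_j^2I$. Given a Borel function $F$ with $|F|\le1$, apply \eqref{lin} to $\psi=F*(\varphi_j-\varphi_{j+1})$ with $\rho=\rho_j$. By the choice of $\kappa$, the right side is at most $C2^{-\kappa j}$.

Let $\chi$ be the density of $Ry$ when $y$ has law $\mathcal N$. As $\Sigma_n\ge Q$ and $Q$ is positive definite, $\|\nabla\chi\|_{L^1}\le C/R$. Therefore
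\[
\|\psi_n\|_\infty\le\|\chi*\varphi_j-\chi*\varphi_{j+1}\|_{L^1}\le C\rho_j/R\le C2^{-\kappa j}.
\]
So $|\E_{n_j}\psi(X)|\le C2^{-\kappa j}$ on $\mathcal A_j$. Let $\nu_j=\PP(\mathcal A_j\cap\{X\in\cdot\})$. Integrating over $\mathcal A_j$ and taking the supremum over $F$ gives $\|\nu_j*(\varphi_j-\varphi_{j+1})\|_{L^1}\le C2^{-\kappa j}$. Hence
\[
\|\nu_j*\varphi_j-\nu_{j+1}*\varphi_{j+1}\|_{L^1}\le C2^{-\kappa j}+\PP(\mathcal A_j\setminus\mathcal A_{j+1}).
\]
The right side is summable, so $\nu_j*\varphi_j$ converges in $L^1(V)$. It also converges weakly to $\nu$, which therefore has a density. \qed

\section{Proof of Theorem \ref{Th3}}

Recall that $m=(1+\alpha)/(p-2)$, and let
\[
\phi(y)=cm\int_0^y\min(s_+,1)^{p-1}ds\qquad(y\in\R).
\]
This function is convex, its derivative is Lipschitz, $\arg\min\phi=\,]-\infty,0]$, and $(G_p)$ holds. We begin with a deterministic lemma.

\begin{lemma}\label{L4}
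There are $(y_0,y_1)\in\R^2$ and $\delta>0$ with the following property. Let $\zeta\in L^1_{loc}([0,+\infty[)$ be such that the improper integral $G(t)=\int_t^{+\infty}h\zeta$ exists and satisfies $|G(t)|\le\delta(1+t)^{-m}$ for all $t\ge0$. Then the solution of
\[
\ddot y+\gamma\dot y+\phi'(y)=\zeta,\qquad(y(0),\dot y(0))=(y_0,y_1),
\]
tends to $0$.
\end{lemma}

\begin{proof}
With $u=y+h\dot y+G$, the equation becomes
\begin{equation}\label{sys}
\dot u=-h\phi'(y),\qquad h\dot y=u-y-G.
\end{equation}
Put $Y=(1+t)^my$ and $U=(1+t)^mu$. Since $p>2$, there is $a\in\,]0,1/4[$ such that $(1/2+a)^{p-1}<1/2$ and $(3/2-a)^{p-1}>3/2$. Consider the parallelogram
\[
\mathcal P=\{(Y,U):\ 1/2\le U\le3/2,\ |Y-U|\le a\}.
\]
We have $\gamma h\to1$ and $h/(1+t)\to0$. So, uniformly on $\mathcal P$ as $t\to+\infty$,
\begin{align*}
(1+t)\dot U&=m(U-\gamma hY^{p-1})=m(U-Y^{p-1})+o(1),\\
h(\dot Y-\dot U)&=-(Y-U)-(1+t)^mG+o(1),
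\end{align*}
where the terms $o(1)$ do not depend on $G$. Hence there is $t_0$ such that, if $\delta\le a/2$, the vector field points strictly inwards on the four sides of $\mathcal P$ for all $t\ge t_0$.

Solving backwards, choose $(y_0,y_1)$ so that the solution with $\zeta=0$ has $Y(t_0)=U(t_0)=1$. By Gronwall's lemma for \eqref{sys} on $[0,t_0]$, the forced solution is inside $\mathcal P$ at time $t_0$ if $\delta$ is small. It then stays in $\mathcal P$, so $y(t)\to0$.
\end{proof}

The same proof applies to all initial data near $(y_0,y_1)$, which justifies the comment on $g=0$ in the introduction.

Suppose now that the series in \eqref{test} converges for some $K$. Then $b\ge m+1/2>1/2$, so $R_n^2$ is comparable to $n\eta_n^2$. Grouping the terms in dyadic blocks shows that
\[
\Psi(r)=\sum_{j\ge0}2\exp\Big(-\frac{r^2}{2\cdot4^{jm}R_{2^j}^2}\Big)
\]
is finite for large $r$. By dominated convergence, we can fix $r$ with $\Psi(r)\le\eps$.

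Let $e$ be a unit vector and $G_0(t)=\int_t^{+\infty}h\langle g,e\rangle$. This improper integral exists almost surely. We have $G_0(n)=\sum_{k\ge n}\eta_k\langle\xi_{k+1},e\rangle$, and $G_0$ is monotone between consecutive integers. The maximal Azuma--Hoeffding inequality gives
\[
\PP\Big(\sup_{t\ge n}|G_0(t)|>2\lambda\Big)\le2\exp\big(-\lambda^2/(2R_n^2)\big).
\]
Take $n=2^j$ and $\lambda=r2^{-jm}$, and sum over $j$. With probability at least $1-\eps$,
\[
\sup_{t\ge0}\,(1+t)^m|G_0(t)|\le3^m(2r+\eta_0).
\]
Put $A=3^m(2r+\eta_0)/\delta$, which does not depend on the noise. Choose
\[
\Phi(x)=A^2\phi(\langle x,e\rangle/A),\qquad x(0)=Ay_0e,\qquad\dot x(0)=Ay_1e.
\]
Then $(G_p)$ holds and $S=\{\langle x,e\rangle\le0\}$. The function $y=\langle x,e\rangle/A$ solves the equation of Lemma \ref{L4} with $\zeta=\langle g,e\rangle/A$. Hence $\langle x_\infty,e\rangle=0$ with probability at least $1-\eps$. \qed

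\section{Proof of Theorem \ref{Th4}}

In Sections 2 and 3, the condition $(G_p)$ and the value of $m>0$ served only to obtain \eqref{test} and \eqref{H}. We now take $m=1$ and an amplitude of index $-\alpha-1/2$. Then $b=1/2$ and \eqref{test} holds, so it remains to ensure \eqref{H}.

If $\Phi$ is semialgebraic, the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives, on each closed ball, $\Phi\ge\mu d_S^{\,p}$ for some $\mu>0$ and $p>2$. As before, it follows that $d_S^2\le\eps n^{1+\alpha}\Phi+Cn^{-2(1+\alpha)/(p-2)}$ on this ball. For the amplitude in the statement, $R_n^2$ is comparable to $1/\log n$, so \eqref{H} holds.

In the general case, let
\[
\omega_M(t)=\max_{\|y\|\le M}\big(d_S(y)^2-\sqrt t\,\Phi(y)\big)_+ .
\]
By Dini's theorem, $\omega_M(t)$ decreases to $0$ as $t\to+\infty$. Choose $1\le T_1<T_2<\cdots$, tending to infinity, with $\omega_i(e^{T_i})\le2^{-i}$. Set $\sigma_0=1$ and
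\[
\Lambda(s)=\sum_{i\ge1}\frac{2^{-i}}{T_i}e^{-s/T_i},\qquad\sigma_n^2=\frac{\Lambda(\log n)}{n^{1+2\alpha}}\quad(n\ge1).
\]
The function $\Lambda$ is decreasing and integrable on $[0,+\infty[$. The ratio $-\Lambda'/\Lambda$ is a weighted mean of the numbers $1/T_i$, in which the weight of each fixed index tends to $0$ as $s\to+\infty$. So $\Lambda'/\Lambda\to0$, the sequence $\Lambda(\log n)$ is slowly varying, and (A) holds.

If $i\ge M$ and $T_i\le\log n\le T_{i+1}$, then
\[
\omega_M(n)\le2^{-i}\le C\int_{\log n}^{+\infty}\Lambda(s)\,ds\le CR_n^2 .
\]
Thus $d_S^2\le\sqrt n\,\Phi+CR_n^2$ on the ball of radius $M$ for large $n$, which implies \eqref{H}. \qed

\section{Proof of Theorem \ref{Th5}}

As far as the sequence $(x_n)$ is concerned, Steps 1--4 of Section 2 and all of Section 3 do not use the differential equation. Besides the assumptions on the noise, they use only the following facts:
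\begin{enumerate}
\item[a)] $(\eta_n)$ is regularly varying and square summable, and \eqref{test} holds;
\item[b)] $x_n,v_n,q_n,P_n$ are bounded and $\mathcal F_n$-measurable, with $P_n\ge\|x_n-v_n\|^2$;
\item[c)] \eqref{F} holds for some $\alpha\in[0,1[$, and \eqref{R} holds.
\end{enumerate}
Take $v_n=x_n$, $q_n=0$, $P_n=0$, $\alpha=0$ and $m=(1-b)/(p-2)>0$, so that $D_n=d_S(x_n)$. Then b) is clear. The assumption $b\le p/(2p-2)$ means $b\le m+1/2$, which gives a).

The subgradients of $\Phi$ are bounded on $\mathcal K$, and the projection is nonexpansive. Hence, for all $z\in S$,
\[
\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\eta_n\langle x_n-z,\xi_{n+1}\rangle-2\mu\eta_nD_n^p+C_0\eta_n^2 .
\]
This contains \eqref{F}. Either $2\mu n\eta_nD_n^{p-2}\ge A_0+1$, or $D_n\le Cn^{-m}$. In both cases
\[
\frac{A_0+1}nD_n^2\le2\mu\eta_nD_n^p+\frac{C\Delta_n^2}n .
\]
Taking $z=\Pi x_n$, we see that $u_n=\E D_n^2$ satisfies \eqref{rec}. So \eqref{R} holds with $\Omega_M$ equal to the whole probability space. This proves c), and the theorem follows. \qed

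\end{document}
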